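# Sharp Rates and Saturation for Tikhonov Regularization in Generative Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model driven by the exact minimizer of the empirical score matching loss returns its training samples. Baptista, Dasgupta, Kovachki, Oberai and Stuart proposed to prevent this with a time-dependent Tikhonov term, which multiplies the empirical score by a function of time. We ask how well such a model can approximate the data distribution. For Hölder densities on the $d$-dimensional torus, we determine the total variation risk of the reverse ODE up to constants, uniformly over bounded multipliers and sample sizes $N$. Three consequences follow. (i) The proposed weight $c/\sigma^2(t)$ is consistent exactly when $N^{-2/d}\ll c\ll1$. Above dimension four its best error is of order $N^{-1/d}\sqrt{\log N}$, polynomially worse than early stopping. (ii) No nonnegative weight can exploit more than two derivatives of the density. (iii) Weights that change sign attain the minimax rate for up to six derivatives and, up to a logarithmic factor, cannot exploit more.

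## 1. Introduction

### 1.1. Context

A generative model receives independent samples $\{x_0^n\}_{n=1}^N$ from an unknown density $p_0$ and must produce further samples from it. Score-based diffusion models [17] do this by reversing a noising process, with a drift learned by least squares. If the least squares problem is solved exactly, the drift is the score of a Gaussian mixture and the model memorizes the data.

Baptista et al. [1] treat this as an inverse problem in need of regularization, and add a term $\Gamma(t)|\mathsf s|^2$ to the loss for the score $\mathsf s$. The minimizer becomes the empirical score divided by $1+\Gamma(t)$. They recommend $\Gamma(t)=c/\sigma^2(t)$, where $\sigma^2$ is the noise variance. They compare its effect to early stopping and show numerically that samples no longer collapse onto the data.

Moving samples away from the data does not ensure that they follow $p_0$. A regularization method is classically judged by its rate of convergence, and by the smoothness at which this rate *saturates*, or stops improving [7]. We therefore ask: *what error does a given weight $\Gamma$ produce, and what is the best that any weight can do?*

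The difficulty is that the generated law depends nonlinearly on the data, and the penalty does no smoothing in space. The ODE also runs through noise levels below the spacing of the data. There the empirical score changes abruptly across Voronoi faces and does not approximate the true score.

### 1.2. Contributions and Overview

Our contributions are as follows.

1. We give matching upper and lower bounds for the risk. The weight may depend arbitrarily on $t$ and $N$, provided that $1+\Gamma$ stays bounded away from zero and an integrability condition holds at $t=0$. For $\Gamma\ge0$ the result is an explicit formula.
2. We evaluate this formula for the weight of [1], obtaining its exact rate and a critical dimension $d=4$.
3. We optimize over all weights. The rate saturates at smoothness two if $\Gamma\ge0$, and at smoothness six if $\Gamma$ may change sign.

After the literature review, Section 2 defines the sampler. Section 3 contains contributions 1 and 2, and Section 4 contains contribution 3. Section 5 discusses limitations. The theorems are deduced in the main text from lemmas proved in the appendices.

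### 1.3. Literature Review

The unregularized dynamics are analyzed in [1], and more recently in [3, 12]. Stopping them early gives a Gaussian kernel density estimator [9]. Other modifications of the empirical score include spatial smoothing [13] and a floor on the denominator [20]. Lyu et al. [10] append a final inertial step and prove a Wasserstein bound of order $N^{-2/(d+4)}$, up to logarithms, on manifolds. They note the lack of such guarantees for the regularizers of [1]. A variant of the Tikhonov score is used for tomography in [14].

Minimax rates in total variation are known for other score estimators. For stochastic samplers see [11, 21], and [6] for rates without logarithmic loss. For the reverse ODE, Cai and Li [4] reach the minimax rate up to logarithms for smoothness $\beta\le2$, using a soft-thresholded score. They allow subgaussian densities and time discretization, which we do not. These works bound the error of a chosen estimator from above. Theorem 3.2 instead determines the error of every member of an infinite-dimensional family. We know of no earlier rate or saturation theorem for the Tikhonov sampler.

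Three ideas come from elsewhere. Total variation bounds along characteristics, as in Lemma 2.3, are standard and were applied to the reverse ODE in [8]. The linear part of our optimal sampler is a generalized jackknife kernel [15]. The obstruction at smoothness six is a positive quadratic form of the kind behind the order barrier for splitting methods [16, 18]; its meaning in control theory is explained in [2].

## 2. Regularized Score-Based Generative Modeling

Subsection 2.1 describes the regularized score, and Subsection 2.2 the sampler that it drives.

### 2.1. Forward Process and Regularized Score

We use the variance exploding process on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The reverse ODE is invariant under changes of time, so we take $\sigma^2(t)=t$. Let $\phi_t$ be the density of $\mathcal N(0,tI_d)$, let $\varphi_t$ be its periodization, and set
$$p_t=\varphi_t*p_0,\qquad p^N_t=\frac1N\sum_{n=1}^N\varphi_t(\cdot-x_0^n),\qquad \lambda=2\pi^2 .$$
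At time $t$ the regularized loss of [1], with scalar weight, is
$$\mathbb E_{x\sim p_t^N}\Big(|\mathsf s(x,t)-\nabla\log p_t^N(x)|^2+\Gamma(t)|\mathsf s(x,t)|^2\Big).$$
It is strictly convex when $\Gamma(t)>-1$. Its minimizer is $\theta(t)\nabla\log p^N_t$, where $\theta=(1+\Gamma)^{-1}$. We allow $\Gamma=\infty$, meaning $\theta=0$.

**Definition 2.1.** For $M\ge1$, let $\Theta_M$ be the set of measurable $\theta\colon(0,\infty)\to[0,M]$ with $\int_0^1\theta(t)\,dt/t<\infty$. We call its elements *schedules*. Those in $\Theta_1$, for which $\Gamma\ge0$, are *penalties*.

**Example 2.2.** The weight of [1] gives $\theta(t)=t/(t+c)$. Early stopping is $\theta=\mathbf 1_{t>c}$. Starting from the uniform law at a finite time $T$ amounts to multiplying $\theta$ by $\mathbf 1_{t\le T}$. The memorizing choice $\theta\equiv1$ violates the integrability condition.

### 2.2. Reverse Process

The sampler solves
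$$\frac{dx}{dt}=-\frac{\theta(t)}2\nabla\log\rho_t(x),\qquad x(\infty)\sim\mathrm{Unif}(\mathbb T^d),\tag{2.1}$$
backwards in time, with $\rho=p^N$. We write $q^N_t$ for the density of $x(t)$, and $q_t$ for the corresponding density when $\rho=p$. Let $\Phi_{s,t}$ be the flow from time $t$ to time $s\le t$, and let $P_{s,t}$ be the push-forward by $\Phi_{s,t}$.

**Lemma 2.3.** *Let $\theta\in\Theta_M$. Let $\rho=p^N$, or let $\rho=p$ with $p_0$ positive and $C^2$. For $0\le s<t\le\infty$, the map $\Phi_{s,t}$ is a homeomorphism with Lipschitz inverse, so $P_{s,t}$ is an isometry of $L^1$.*

*Let $f_u$ be $C^1$ in space, locally Lipschitz in time, and continuous from $[s,t]$ into $L^1$. Then*
$$P_{s,t}f_t-f_s=\int_s^tP_{s,u}\,\mathrm{Res}_u\,du,\qquad \mathrm{Res}_u:=\partial_uf_u-\frac{\theta(u)}2\nabla\cdot(f_u\nabla\log\rho_u),\tag{2.2}$$
*whenever $\int_s^t\|\mathrm{Res}_u\|_1\,du<\infty$. For $\rho=p^N$ and $m=\int_s^t\theta\,du/u$, we also have*
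$$\|P_{s,t}1-1\|_1\le dm,\qquad\|P_{s,t}f\|_2\le e^{dm/4}\|f\|_2 .\tag{2.3}$$

In particular, the output law has a density for every schedule, so exact copies of the data have probability zero.

## 3. Theory of the Risk

Subsection 3.1 states the main theorem, and Subsection 3.2 applies it to the weight of [1]. Subsection 3.3 gives the proof.

### 3.1. Set-Up and Main Theorem

The following assumption is in force from now on.

**Assumption 3.1.** For fixed $\beta\ge2$ and $L>0$, the data are i.i.d. from a density in the Hölder class
$$\mathcal P=\Big\{p_0:\ \int p_0=1,\ \ p_0\ge\tfrac12,\ \ \|p_0-1\|_{C^\beta}\le L\Big\}.$$

Positive constants $C$ and $\gamma$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,\beta,L,M$ unless indicated. They never depend on $N$ or $\theta$.

Define the risk and the bias by
$$\mathsf R_N(\theta)=\sup_{p_0\in\mathcal P}\mathbb E\|q^N_0-p_0\|_1,\qquad \mathsf B(\theta)=\sup_{p_0\in\mathcal P}\|q_0-p_0\|_1 .$$
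We use the classical minimax bound, which follows from Assouad's lemma applied to disjoint bumps on the uniform density [5, 19]. It states that every estimator $\hat p$ satisfies
$$\sup_{p_0\in\mathcal P}\mathbb E\|\hat p-p_0\|_1\gtrsim N^{-\beta/(2\beta+d)}\ge N^{-1/2}.\tag{3.1}$$

Let $h=N^{-1/d}$ be the typical spacing of the data. For integers $j,J\ge0$ set
$$t_j=2^jh^2,\qquad \epsilon_j=(Nt_j^{d/2})^{-1/2}=2^{-jd/4},\qquad a_j=\int_{t_j}^{2t_j}\theta(t)\frac{dt}t,$$
$$m_J=\int_0^{t_J}\theta(t)\frac{dt}t,\qquad V_J=\Big(\frac1N+\sum_{j\ge J}a_j^2\epsilon_j^2\Big)^{1/2},\qquad \mathsf S_N(\theta)=m_0+V_0 .$$
Here $\epsilon_j$ is the size of the fluctuations of $p^N_{t_j}$, and $a_j$ measures how much the sampler uses the score at that noise level.

**Theorem 3.2.** *For all $N\ge1$ and $\theta\in\Theta_M$,*
$$\mathsf R_N(\theta)\asymp\min\{1,\ \mathsf B(\theta)+\mathsf S_N(\theta)\}.\tag{3.2}$$
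*If $\theta$ is a penalty, then*
$$\mathsf B(\theta)\asymp\int_0^\infty\big(1-\theta(t)\big)e^{-\lambda t}\,dt.\tag{3.3}$$

### 3.2. Discussion of Main Theorem

Noise levels above the data spacing contribute errors that add in squares. Those below it contribute errors that add linearly. No schedule can make these contributions cancel.

Since $\epsilon_j\le1$ and $a_j\le M$, the definitions give
$$V_J\le\mathsf S_N\le m_J+V_J,\qquad m_J\le C_J\mathsf S_N,\qquad V_J\le N^{-1/2}+C\epsilon_J.\tag{3.4}$$
A sequence of schedules is therefore consistent, meaning $\mathsf R_N\to0$, if and only if $\mathsf B\to0$ and $m_J\to0$ for each fixed $J$.

**Corollary 3.3.** *Let $\Gamma(t)=c/t$ and $\kappa=N^{-2/d}/c$. If $\kappa\ge1$ or $c\ge\frac12$, then $\mathsf R_N\asymp1$. Otherwise $\mathsf R_N$ has the order shown in the middle column below. In particular, the sampler is consistent if and only if $c\to0$ and $cN^{2/d}\to\infty$.*

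| Dimension | $\mathsf R_N$ | $\inf_c\mathsf R_N$ as $N\to\infty$ |
|---|---|---|
| $d\le3$ | $c\log(1/c)+\kappa^{d/4}$ | $N^{-2/(d+4)}(\log N)^{d/(d+4)}$ |
| $d=4$ | $c\log(1/c)+\kappa\sqrt{\log(e/\kappa)}$ | $N^{-1/4}(\log N)^{3/4}$ |
| $d\ge5$ | $c\log(1/c)+\kappa$ | $N^{-1/d}(\log N)^{1/2}$ |

*Proof.* By (3.3), $\mathsf B\asymp c\log(1+1/c)$. Also $m_0=\log(1+\kappa)$ and $a_j\asymp\min\{1,2^j\kappa\}$. This proves the first claim. In the remaining case $N^{-1}\le\kappa^{d/2}$, so
$$V_0^2\asymp\kappa^{d/2}+\kappa^2\sum_{0\le j\le\log_2(1/\kappa)}2^{j(4-d)/2}.$$
Summing the series gives the middle column, and minimizing over $c$ gives the last. ∎

**Remark 3.4.** The critical dimension has a simple interpretation. Linearized about uniform data, the sampler is a kernel estimator with Fourier multiplier $\lambda|k|^2\int_0^\infty\theta(t)e^{-\lambda|k|^2t}dt$. For $\theta=t/(t+c)$ this decays only like $(c\lambda|k|^2)^{-1}$. Each training point thus leaves a singularity of the type of the Newtonian potential, which is locally square integrable only for $d\le3$. For $d\ge5$, the traces of individual training points at scale $h$ dominate the statistical error.

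**Example 3.5.** Consider early stopping at time $c$, or the weight $\Gamma(t)=(c/t)^a$ with fixed $a>\max\{1,d/4\}$. For $h^2\le c\le\frac12$, the same calculation gives
$$\mathsf R_N\asymp c+N^{-1/2}c^{-d/4},$$
with constants depending on $a$. The optimal rate is $N^{-2/(d+4)}$. The weight $c/t$ is therefore polynomially worse than early stopping when $d\ge5$, and raising its exponent removes the loss.

### 3.3. Analysis

For a random function on $\mathbb T^d$, write $[f]_\nu=(\mathbb E\int|f|^\nu)^{1/\nu}$. When $p_0\equiv1$, write $\mathcal E=[q_0^N-1]_1$. We first deduce the theorem from five lemmas, which are stated after the proof.

*Proof of Theorem 3.2.* Formula (3.3) is Lemma 3.10. Lemma 3.7, which rests on Lemma 3.6, gives
$$|\mathsf R_N-\mathsf B|\le C\min\{1,\mathsf S_N\}.$$
Since $\mathsf R_N\le2$, it remains to show that $\min\{1,\mathsf S_N\}\lesssim\mathsf R_N$. By (3.1) we may assume that $N$ is large, and it suffices to prove
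$$\min\{1,\mathsf S_N\}\lesssim\mathcal E':=\mathcal E+N^{-1/2}.$$

Take $p_0\equiv1$. For the empirical flow,
$$q_0^N-1=P_{0,t_J}(q^N_{t_J}-1)+(P_{0,t_J}1-1).$$
Lemmas 2.3 and 3.7 then give $\mathcal E\ge(\gamma-C\epsilon_J)V_J-CN^{-1/2}-dm_J$. Fix $J_0$ with $C\epsilon_{J_0}\le\gamma/2$. By (3.4),
$$\mathsf S_N\le C(\mathcal E'+m_{J_0}).$$

If $\mathsf S_N\le1$, Lemma 3.8 bounds $m_{J_0}$. For each fixed $J\ge J_0$ and large $N$, it yields
$$\mathsf S_N\le C\mathcal E'+C\epsilon_J\mathsf S_N+C_J\mathsf S_N^{3/2},$$
where $C$ does not depend on $J$. Fix $J$ with $C\epsilon_J\le\frac14$, and then $s_0\in(0,1)$ with $C_Js_0^{1/2}\le\frac14$. We obtain $\mathsf S_N\lesssim\mathcal E'$ whenever $\mathsf S_N\le s_0$.

If $\mathsf S_N>s_0$, then (3.4) gives $m_{J_1}\ge s_0/2$ for some fixed $J_1$ and all large $N$. Lemma 3.9 now gives $\mathcal E\gtrsim1$. ∎

**Fluctuations of the Empirical Score.** Define
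$$\xi_t=p^N_t-p_t,\qquad \zeta_t=\log p_t^N-\log p_t-\xi_t/p_t,\qquad \varepsilon(t)=(Nt^{d/2})^{-1/2}e^{-t}.$$

**Lemma 3.6.** *Let $1\le\nu<\infty$. For $t\ge h^2$,*
$$[\nabla^k\xi_t]_\nu\le C_\nu t^{-k/2}\varepsilon(t)\quad(0\le k\le3),\qquad[\nabla^k\zeta_t]_\nu\le C_\nu t^{-k/2}\varepsilon(t)^2\quad(k=1,2).$$
*For $t\le h^2$, we have $[\nabla\log p^N_t]_\nu\le C_\nu h/t$.*

**Linear Response.** Above the data spacing, we compare $q^N_t-q_t$ with the linear statistic
$$\ell_t=-\frac12\int_t^\infty\theta(s)\,\frac{q_s}{p_s}\,\Delta\xi_s\,ds .$$

**Lemma 3.7.** *For all $p_0\in\mathcal P$ and $J\ge0$, we have $[\ell_{t_J}]_2\le CV_J$ and $[q^N_0-q_0]_1\le C\mathsf S_N$. If $p_0\equiv1$, then also*
$$[q^N_{t_J}-1-\ell_{t_J}]_1\le C\epsilon_JV_J,\qquad[\ell_{t_J}]_1\ge\gamma V_J-CN^{-1/2}.$$

**Lower Bounds at the Data Spacing.** At times $t\lesssim h^2$ the score cannot be linearized in the data. If the schedule is weak there, a reflection symmetry shows that each noise level moves mass toward the data on average.

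**Lemma 3.8.** *Let $p_0\equiv1$. For each $J_0$ there is $\gamma_0>0$ such that, if $J\ge J_0$, $N\ge N_0(J)$ and $\mathsf S_N\le1$, then*
$$\mathcal E\ge\gamma_0m_{J_0}-C\epsilon_J\mathsf S_N-C_J\mathsf S_N^{3/2}.$$

If the schedule is strong there, we use regions where the data happen to be close to a lattice, since the flow can then be followed directly.

**Lemma 3.9.** *Let $p_0\equiv1$. For each $J_1$ and $s_1>0$ there are $\gamma_1>0$ and $N_1$, independent of $\theta$, such that $m_{J_1}\ge s_1$ and $N\ge N_1$ imply $\mathcal E\ge\gamma_1$.*

**Bias of a Penalty.** When $1-\theta$ has one sign, there is no cancellation in the bias either.

**Lemma 3.10.** *Formula (3.3) holds for all $\theta\in\Theta_1$.*

## 4. Theory of Saturation

We now optimize over the schedule. Subsection 4.1 states and discusses the result, and Subsection 4.2 proves it.

### 4.1. Set-Up and Main Theorem

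Define the *midpoint schedule*
$$\theta_c=3\cdot\mathbf 1_{(c,2c]}+\mathbf 1_{(3c,\infty)}.\tag{4.1}$$
It switches the score off on the outer thirds of $(0,3c]$ and triples it on the middle third, where $\Gamma=-\frac23$.

**Theorem 4.1.** *Let $M\ge3$ and $N\ge2$.*

1. *For every $\beta\ge2$,*
$$\inf_{\theta\in\Theta_1}\mathsf R_N(\theta)\asymp N^{-2/(d+4)}.$$
2. *For $2\le\beta\le6$,*
$$\inf_{\theta\in\Theta_M}\mathsf R_N(\theta)\asymp N^{-\beta/(2\beta+d)}.$$
*This is the minimax rate, and $\theta_c$ attains it with $c=N^{-2/(2\beta+d)}$.*
3. *For every $\beta>6$,*
$$N^{-6/(d+12)}(\log N)^{-2d/(d+12)}\lesssim\inf_{\theta\in\Theta_M}\mathsf R_N(\theta)\lesssim N^{-6/(d+12)}.$$

The midpoint schedule works because $\theta_c-1$ is orthogonal to $1$ and $t$. One might expect to gain further orders by making more moments vanish, as with higher-order kernels. However, the score fields at different times do not commute. Their commutator enters the bias with a coefficient that is essentially the squared $L^2$ norm of a primitive of $\theta-1$. Suppressing the score on an interval of length $c$ forces this coefficient to be at least of order $c^3$. Lemma 4.3 makes this precise.

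### 4.2. Analysis

Write $u=\theta-1$ and
$$W_k(t)=\int_t^\infty u(s)e^{-\lambda k^2s}\,ds.$$

*Proof of Theorem 4.1.* We may assume that $N$ is large. The upper bound in part 1 is Example 3.5. For $\theta_c$ with $h^2\le c\le1$, we have $m_0=0$, and $a_j=0$ unless $t_j>c/2$. Theorem 3.2 and Lemma 4.2 therefore give
$$\mathsf R_N(\theta_c)\lesssim c^{\min\{\beta,6\}/2}+N^{-1/2}c^{-d/4}.$$
Optimizing over $c$ proves the upper bounds in parts 2 and 3. The lower bound in part 2 is (3.1).

For the other lower bounds, take any $\theta\in\Theta_M$ and any $j$ with $t_j\le\frac12$. If $a_j\ge e^{-\lambda}/8$, then Theorem 3.2 gives $\mathsf R_N\gtrsim\epsilon_j$. Otherwise $\int_{t_j}^{2t_j}\theta\le e^{-\lambda}t_j/4$, and for $t\in[t_j,3t_j/2]$,
$$W_1(t+t_j/2)-W_1(t)=\int_t^{t+t_j/2}(1-\theta)e^{-\lambda s}\,ds\ge e^{-\lambda}t_j/4.\tag{4.2}$$

If $\theta$ is a penalty, (3.3) and (4.2) give $\mathsf B\gtrsim t_j$. In both cases, then, $\mathsf R_N\gtrsim\min\{\epsilon_j,t_j\}$. The choice $t_j\asymp N^{-2/(d+4)}$ proves part 1.

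For general $\theta$, (4.2) gives $\int_0^1W_1^2\gtrsim t_j^3$. Let $b=\mathsf B+N^{-1}$. Either $b>\frac12$, or Lemma 4.3 gives $b\gtrsim t_j^3/\log^2N$. Theorem 3.2 thus yields
$$\mathsf R_N\gtrsim\min\{\epsilon_j,\ t_j^3/\log^2N\}.$$
The choice $t_j\asymp(N^{-1/2}\log^2N)^{4/(d+12)}$ proves part 3. ∎

**Bias of the Midpoint Schedule.**

**Lemma 4.2.** *For $0<c\le1$, we have $\mathsf B(\theta_c)\le Cc^{\min\{\beta,6\}/2}$.*

**The Quadratic Obstruction.**

**Lemma 4.3.** *If $\theta\in\Theta_M$ and $\mathsf B(\theta)\le b$ for some $b\in(0,\frac12]$, then*
$$\int_0^\infty W_1(t)^2e^{-3\lambda t}\,dt\le Cb\log^2(1/b).$$

## 5. Discussion and Future Work

Every schedule prevents exact copying, yet their errors range from order one to the minimax rate. The fraction of copied samples is therefore not enough to select a regularizer. Theorem 3.2 shows that a power-law weight needs exponent greater than $\max\{1,d/4\}$ to match early stopping. Theorem 4.1 shows that any improvement in rate over early stopping requires the weight to be negative at some times.

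Our results concern the exactly solved ODE, scalar weights, and densities bounded below on the torus. We have not tracked the dependence of constants on $d$. The corresponding questions on $\mathbb R^d$, for stochastic samplers, and for the matrix weights allowed in [1] are not treated here. We also do not know whether the logarithm in part 3 of Theorem 4.1 can be removed.

## A. Proofs of Lemmas Underlying the Risk Formula

### A.1. Transport and the Empirical Score

Let $Y\subset\mathbb R^d$ be the set of all lifts of the data. For $y\in Y$, the weights $w_y=\phi_t(x-y)/(Np^N_t(x))$ sum to one. Put $D_t(x)=\sum_yw_y|y-x|^2$. Differentiation gives
$$t\nabla\log p^N_t=\sum_yw_y(y-x),\qquad t^2\nabla^2\log p^N_t=\mathrm{Cov}_w(y)-tI_d,\qquad 2t^2\partial_tD_t=\mathrm{Var}_w\big(|y-x|^2\big).\tag{A.1}$$
Thus $D_t\le D_1\le C$ for $t\le1$. For $t\ge1$, the density $p_t^N$ is bounded below, and each derivative of its logarithm is $O(e^{-\lambda t})$. Since $\Delta\log p_t^N$ has mean zero, every data set satisfies
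$$|\nabla\log p_t^N|\le C/t,\qquad\nabla^2\log p^N_t\succeq-I_d/t,\qquad\|\Delta\log p^N_t\|_1\le2d/t.\tag{A.2}$$

*Proof of Lemma 2.3.* The $C^1$ norm of the velocity is integrable in time, except possibly near $t=0$ when $\rho=p^N$. In that case its supremum norm is integrable by (A.2), so $\Phi_{s,t}$ converges uniformly as $s\to0$ to a continuous surjection. The Hessian bound and Grönwall's inequality give, for lifted trajectories,
$$|\Phi_{s,t}(x)-\Phi_{s,t}(x')|\ge e^{-m/2}|x-x'|.$$
Hence the inverse is Lipschitz, with Jacobian at most $e^{dm/2}$. This proves the first claim and the second bound in (2.3).

For smooth $\psi$ and $s>0$, the function $\psi\circ\Phi_{s,u}$ is constant along trajectories. Therefore
$$\frac d{du}\int(\psi\circ\Phi_{s,u})f_u=\int(\psi\circ\Phi_{s,u})\,\mathrm{Res}_u.$$
Integration gives (2.2), and the endpoints $0$ and $\infty$ follow by dominated convergence. Taking $f\equiv1$ and using (A.2) gives the first bound in (2.3). ∎

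*Proof of Lemma 3.6.* Fix $x$. The variable $\nabla^k\xi_t(x)$ is an average of $N$ centered i.i.d. terms. For $t\le1$, these are bounded by $Ct^{-(d+k)/2}$ and have variance at most $Ct^{-k-d/2}$. For $t\ge1$, they are bounded by $Ce^{-\lambda t}$. Bernstein's inequality gives the first estimate, because $Nt^{d/2}\ge1$.

We next show that $D_t/t$ has bounded moments for $h^2\le t\le1$. Jensen's inequality gives
$$e^{D_t/4t}\le\sum_yw_ye^{|y-x|^2/4t}=2^{d/2}\,p^N_{2t}/p_t^N.$$
The numerator has bounded moments. For the denominator, let $r\ge1$. If $r\sqrt t\le\frac12$, the expected number of data points in $B(x,r\sqrt t)$ is at least $\gamma Nt^{d/2}r^d$. By Chernoff's bound, the ball contains at least half that number with probability at least $1-e^{-\gamma' r^d}$, and then $p_t^N(x)\gtrsim e^{-r^2/2}$. If $r\sqrt t>\frac12$, then always $p^N_t(x)\gtrsim e^{-d/8t}\ge e^{-dr^2/2}$. Thus $\log_+(1/p^N_t(x))$ has bounded moments, and so does $D_t/t$.

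By (A.1) and the decay for $t\ge1$, it follows that $t^{k/2}\nabla^k\zeta_t$ has bounded moments for $k=1,2$ and all $t\ge h^2$. Now $\zeta_t=\log(1+z)-z$ with $z=\xi_t/p_t$, and $t^{i/2}|\nabla^ip_t|\le C$. On the event $|\xi_t(x)|\le\frac14$, we therefore have
$$t^{k/2}|\nabla^k\zeta_t|\le C\sum_{i\le2}t^i|\nabla^i\xi_t|^2.$$
The complementary event has probability at most $C_n\varepsilon(t)^n$ for every $n$. Applying the Cauchy–Schwarz inequality on that event completes the second estimate.

Finally, for $t\le h^2$, (A.1) gives $t|\nabla\log p^N_t|\le D_t^{1/2}\le D_{h^2}^{1/2}$. ∎

### A.2. Linear Response

*Proof of Lemma 3.7.* Heat kernel smoothing gives
$$\|p_t-1\|_{C^2}\le Ce^{-t},\qquad\|p_t-1\|_{C^3}\le Ct^{-1/2}e^{-t}.$$
The $C^2$ norm of the population velocity is thus integrable in time, and $\sup_t\|q_t\|_{C^1}\le C$.

*Step 1: size of $\ell$.* Let $t\ge t_J$. Then $\ell_t(x)$ is the centered empirical mean of
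$$G(x,y)=-\frac12\int_t^\infty\theta(s)\frac{q_s(x)}{p_s(x)}\Delta\varphi_s(x-y)\,ds.$$
The part with $s\ge1$ is bounded. For $s,s'\le1$, we have $|\Delta\varphi_s|\le Cs^{-1}\varphi_{2s}$ and $\int\varphi_{2s}\varphi_{2s'}\le C(s+s')^{-d/2}$. Hence
$$[\ell_t]_2^2\le\frac CN+C\sum_{i,j\ge J}a_i\epsilon_i\,a_j\epsilon_j\,2^{-d|i-j|/4}\le CV_J^2.$$
Lemma 3.6 and the bound $a_j\epsilon_j\le V_J$ for $j\ge J$ also give
$$[\nabla\ell_t]_2\le C\int_t^\infty\theta(s)\varepsilon(s)\big(s^{-1}+s^{-3/2}\big)\,ds\le CV_Jt^{-1/2}.$$

*Step 2: times above $t_J$.* Apply (2.2) for the empirical flow to $f=q+\ell$. The residual is $\frac\theta2(A_1-A_2-A_3-A_4)$, where
$$A_1=\frac qp\Delta\xi-\nabla\cdot\Big(q\nabla\frac\xi p\Big),\qquad A_2=\nabla\cdot(\ell\,\nabla\log p),$$
$$A_3=\nabla\cdot(q\nabla\zeta),\qquad A_4=\nabla\cdot\Big(\ell\,\nabla\Big(\frac\xi p+\zeta\Big)\Big).$$
The second derivatives of $\xi$ cancel in $A_1$. Step 1 and Lemma 3.6 give
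$$[A_1]_1\le C\varepsilon(t)(1+t^{-1/2}),\qquad[A_2]_1\le CV_Je^{-t}(1+t^{-1/2}),$$
$$[A_3]_1\le C\varepsilon(t)^2(t^{-1}+t^{-1/2}),\qquad[A_4]_1\le CV_J\,\varepsilon(t)/t.$$
Multiply by $\theta$ and integrate over the dyadic intervals above $t_J$. The first two terms contribute at most $CV_J$, and they vanish when $p_0\equiv1$. The last two contribute at most
$$C\sum_{j\ge J}\big(a_j\epsilon_j^2+V_Ja_j\epsilon_j\big)\le C\epsilon_JV_J.$$
This proves the stated approximation for $p_0\equiv1$. For general $p_0$, it gives $[q^N_{h^2}-q_{h^2}]_1\le CV_0$.

*Step 3: times below $h^2$.* Apply (2.2) on $[0,h^2]$ to $f=q$. The residual is $\frac\theta2\nabla\cdot(q\nabla\log(p/p^N))$, whose $L^1$ norm is at most $C\theta/t$ by (A.2). Hence $[q^N_0-q_0]_1\le C(V_0+m_0)$.

*Step 4: lower bound on $\ell$.* Let $p_0\equiv1$ and $t=t_J$. Then $G$ is a function of $x-y$, with mean zero and Fourier coefficients
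$$\hat G(k)=\lambda|k|^2\int_{t_J}^\infty\theta(s)e^{-\lambda|k|^2s}\,ds .$$
Let $j\ge J$ and $t_j\le1$. Since $\theta\ge0$, we have $\hat G(k)\ge\gamma a_j$ on the shell $1\le|k|\sqrt{t_j}\le2$. This shell contains at least $\gamma t_j^{-d/2}$ lattice points, and each $k$ lies in at most three shells. The indices with $t_j>1$ contribute at most $C/N$ to $V_J^2$. By Parseval's identity,
$$[\ell_t]_2^2\ge\gamma V_J^2-C/N.$$
Moreover, $\|G\|_\infty/N\le C(N^{-1}+\sum_{j\ge J}a_j\epsilon_j^2)\le CV_J$. It follows that
$$[\ell_t]_4^4\le3[\ell_t]_2^4+N^{-2}\|G\|_\infty^2[\ell_t]_2^2\le CV_J^4.$$
If $V_J\sqrt N$ exceeds a large constant, Hölder's inequality gives $[\ell_t]_1\ge[\ell_t]_2^3/[\ell_t]_4^2\ge\gamma V_J$. Otherwise the claim is trivial. ∎

### A.3. Lower Bounds at the Data Spacing

Both proofs use the fact that the one-dimensional periodized Gaussian has strictly negative derivative on $(0,\frac12)$. This follows from Jacobi's triple product formula.

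*Proof of Lemma 3.8.* Let $\chi\colon\mathbb R^d\to[0,1]$ be smooth, radially nonincreasing and supported in $B(0,3)$, with strictly negative radial derivative for $1\le|x|\le2$. Put $\chi_h=\chi(\cdot/h)$, and define the random test function
$$Z(x)=-\exp\Big(-\sum_n\chi_h(x-x_0^n)\Big).$$
Then $|Z|\le1$ and $[\nabla Z]_8\le C/h$.

*Step 1: reflection.* By translation invariance,
$$U(t):=\mathbb E\int\nabla Z\cdot\nabla\log p^N_t=\sum_{n,n'}\mathbb E\,\frac{|Z(0)|\;\nabla\chi_h(x_0^n)\cdot\nabla\varphi_t(x_0^{n'})}{Np_t^N(0)}.$$
Replacing a single point $x_0^n$ by $-x_0^n$ preserves the law of the data, and leaves $Z(0)$ and $p_t^N(0)$ unchanged. The terms with $n\ne n'$ therefore vanish. In the remaining terms the integrand is nonnegative, because $\partial_i\chi_h$ and $\partial_i\varphi_t$ both have the sign of $-x_i$ on $(-\frac12,\frac12)^d$.

Thus $U(t)\ge0$ for all $t$. The same argument gives $\mathbb E\int\nabla Z\cdot\nabla p^N_t\ge0$. Integration by parts then shows that $\mathbb E\int Z\ell_{t_J}\ge0$.

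*Step 2: a quantitative bound.* With probability bounded below, $B(0,3h)$ contains exactly one data point $z$, and $h\le|z|\le2h$. By Markov's inequality, we may also require $p^N_{t_{J_0}}(0)\le C$.

On this event let $t\le t_{J_0}$. For large $N$, the other lifts of $z$ contribute at most $\frac12|\nabla\phi_t(z)|$ to $\nabla\varphi_t(z)$. The diagonal term belonging to $z$ is then at least $\gamma w_z(0,t)/t$. Since $z$ is the point of $Y$ nearest to $0$, the weight $w_z(0,t)$ is nonincreasing in $t$. At $t=t_{J_0}$ it is bounded below by a constant depending on $J_0$. Hence
$$U(t)\ge2\gamma_0/t\qquad(t\le t_{J_0}).$$

*Step 3: testing the flow.* For $t\le t_J$, let $f_t=P_{t,t_J}(1+\ell_{t_J})$. Lemma 3.7 gives $[q_0^N-f_0]_1\le C\epsilon_J\mathsf S_N$. Differentiating $Z$ along trajectories gives
$$\int Z(f_0-1)=\int Z\ell_{t_J}+\int_0^{t_J}\frac\theta2\int f_t\,\nabla Z\cdot\nabla\log p^N_t\,dx\,dt.$$
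If $f_t$ is replaced by $1$ on the right, the expectation is at least $\gamma_0m_{J_0}$, by Steps 1 and 2.

It remains to bound the cost of this replacement. From (2.3), (3.4) and $\mathsf S_N\le1$, we get $[f_t-1]_1\le C_J\mathsf S_N$ and $[f_t-1]_2\le C_J$. Interpolation gives $[f_t-1]_{4/3}\le C_J\mathsf S_N^{1/2}$. By Lemma 3.6, $[\nabla Z]_8[\nabla\log p^N_t]_8\le C_J/t$ for $t\le t_J$. Hölder's inequality bounds the cost by $C_J\mathsf S_N^{1/2}m_J\le C_J\mathsf S_N^{3/2}$. ∎

*Proof of Lemma 3.9.* Measure space in units of $h$ and time in units of $h^2$. This preserves the form of (2.1) and the measure $\theta\,dt/t$. The torus now has volume $N$, the function $p^N_t$ becomes $\rho_t=\sum_{y\in Y}\phi_t(\cdot-y)$, and $q^N_\infty\equiv1$. Write $Q_r=[-r,r]^d$ and $K_1=2^{J_1}$.

For $Y=\mathbb Z^d$, we would have $-t\,\partial_i\log\rho_t(x)=v(x_i,t)$, where
$$v(z,t)=-t\,\partial_z\log\sum_{n\in\mathbb Z}e^{-(z-n)^2/2t},\qquad v(z,0):=z.$$
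This function is continuous and positive on $[\frac18,\frac14]\times[0,\infty)$. Let $v_1$ be its minimum on $[\frac18,\frac14]\times[0,K_1]$, and set
$$r=\max\{\tfrac18,\ \tfrac14-\tfrac14v_1s_1\}<\tfrac14.$$

We will choose a time $K\ge K_1$, then a small $\eta>0$, and then a large integer $\Lambda$. Let $A$ be the event that $Q_{\Lambda+1/2}$ contains exactly $(2\Lambda+1)^d$ data points, one within distance $\eta$ of each of its lattice points. As $N\to\infty$, the probability of $A$ has a positive limit. Condition on $A$ and on these points. The other points are then i.i.d. and uniform on the complement of the cube, with intensity exactly one.

*Step 1: times $t\ge K$.* Let $\bar\rho_t$ be the conditional mean of $\rho_t$. It arises from Lebesgue measure by replacing some unit cells with unit masses inside those cells. The mean value theorem therefore gives
$$t^{k/2}|\nabla^k(\bar\rho_t-1)|\le Ct^{-1/2}\qquad(t\ge1,\ k\le2).$$
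By independence and Parseval's identity, the conditional variance of $\partial_t^i\nabla^k\rho_t(x)$ is at most $C_{i,k}t^{-2i-k-d/2}$. Apply Sobolev embedding on the block $[T,2T]\times B(0,\sqrt{2T})$, rescaled to unit size. For $k\le2$, the expected supremum of $t^{k/2}|\nabla^k(\rho_t-\bar\rho_t)|$ on this block is at most $CT^{-d/4}$.

Use Markov's inequality and sum over $T=2^jK$. If $K$ is large, then with conditional probability at least $\frac34$,
$$\sum_{k\le2}t^{k/2}|\nabla^k(\rho_t-1)(x)|\le t^{-1/8}\qquad\text{for all }t\ge K,\ |x|\le\sqrt t.$$
None of these constants depends on $\Lambda$ or $\eta$.

On this event, a trajectory with $x(K)\in Q_{1/4}$ has speed at most $Mt^{-5/8}$ while $|x(t)|\le\sqrt t$. For large $K$, it therefore stays in that region for all $t\ge K$. Along it,
$$\Big|\frac d{dt}\log q^N_t(x(t))\Big|=\frac\theta2\,|\Delta\log\rho_t|\le Ct^{-9/8}.$$
Hence $q^N_K\ge1-CK^{-1/8}$ on $Q_{1/4}$. Since $r$ does not depend on $K$, we may fix $K$ so that
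$$\int_{Q_{1/4}}q_K^N\ge|Q_r|+\gamma_2\tag{A.3}$$
for some $\gamma_2>0$.

*Step 2: times $t\le K$.* Let $y_0$ be the data point near the origin. For $x\in Q_{1/4}$, write
$$-t\nabla\log\rho_t(x)=\frac{\sum_y(x-y)e_y}{\sum_ye_y},\qquad e_y=\exp\Big(-\frac{|x-y|^2-|x-y_0|^2}{2t}\Big).$$
For $n\in\mathbb Z^d$, we have $|x-n|^2-|x|^2\ge|n|^2/2$. If $\eta$ is small and $\Lambda$ is large, it follows that $e_y\le e^{-|y|^2/6t}$ for all $y\ne y_0$, while $e_{y_0}=1$. Suppose also that
$$\sum_{y\in Y\setminus Q_{\Lambda+1/2}}e^{-|y|^2/8K}\le\eta.\tag{A.4}$$
Each term in the quotient is uniformly continuous down to $t=0$, and the tails of both sums are uniformly small. As $\eta\to0$ and $\Lambda\to\infty$, the quotient therefore converges to its lattice value, uniformly on $Q_{1/4}\times(0,K]$.

Fix $\eta$ so small that, for all large $\Lambda$, condition (A.4) implies
$$-t\,\mathrm{sgn}(x_i)\,\partial_i\log\rho_t(x)\ge\tfrac12v(|x_i|,t)\qquad\big(x\in Q_{1/4},\ |x_i|\ge\tfrac18,\ t\le K\big).\tag{A.5}$$
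The conditional mean of the sum in (A.4) is at most $\int_{\mathbb R^d\setminus Q_{\Lambda+1/2}}e^{-|y|^2/8K}dy+o(1)$ as $N\to\infty$. We can thus fix $\Lambda$ so that (A.4) has conditional probability at least $\frac34$ for large $N$.

Under (A.5), as $t$ decreases, each coordinate with $|x_i|\ge\frac18$ moves inward at speed at least $\theta v/4t$. Since $\int_0^{K_1}\theta\,dt/t\ge s_1$, the map $\Phi_{0,K}$ sends $Q_{1/4}$ into $Q_r$.

*Step 3: conclusion.* With probability at least $\mathbb P(A)/2$, both steps apply, and (A.3) gives $\int_{Q_r}|q^N_0-1|\ge\gamma_2$. By translation invariance, the expectation of this integral is $|Q_r|\,\mathcal E$. Hence $\mathcal E\ge\gamma_2\mathbb P(A)/2$. ∎

### A.4. Bias of a Penalty

*Proof of Lemma 3.10.* Apply (2.2) for the population flow to $f=p$. This gives
$$q_0-p_0=\int_0^\infty\big(1-\theta(t)\big)P_{0,t}\,\partial_tp_t\,dt.$$
The upper bound follows from $\|\partial_tp_t\|_1\le Ce^{-\lambda t}$.

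For the lower bound, take $p_0=1+\delta\psi$ with $\psi=\cos2\pi x_1$. Then $\partial_tp_t=-\lambda\delta e^{-\lambda t}\psi$, and the flow moves points by at most $C\delta$. For a small fixed $\delta$, we have $p_0\in\mathcal P$ and
$$\int\psi\,P_{0,t}\psi=\int(\psi\circ\Phi_{0,t})\,\psi\ge\tfrac14.$$
Since $1-\theta\ge0$, testing against $\psi$ gives $\mathsf B\ge\frac{\lambda\delta}4\int_0^\infty(1-\theta)e^{-\lambda t}dt$. ∎

## B. Proofs of Lemmas Underlying Saturation

Write $\mathcal L_tf=\frac12\nabla\cdot(f\nabla\log p_t)$. Then $\partial_tp_t=\mathcal L_tp_t$ and $\partial_tq_t=\theta\mathcal L_tq_t$.

### B.1. The Midpoint Schedule

*Proof of Lemma 4.2.* We may assume that $\beta\le6$. Heat kernel smoothing gives $\|p_t\|_{C^k}\le Ct^{-(k-\beta)_+/2}$ for $t\le3$ and $k\le6$. Put $n_k=c^{-(k-\beta)_+/2}$. This is nondecreasing in $k$, and $n_3^2\le n_4$ because $\beta\ge2$.

For the schedule (4.1), we have $q_{2c}=p_{3c}$ and $q_0=q_c$. On $[c,2c]$ define
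$$g_t=p_{3c}-3p_{2c}+2p_t,\qquad e_t=-3\int_t^{2c}\mathcal L_sg_s\,ds,\qquad f_t=p_t+g_t+e_t.$$
Then $f_{2c}=q_{2c}$, and the residual of $f$ for the population flow is $-3\mathcal L_te_t$. By (2.2),
$$\|q_0-p_0\|_1\le\|p_{3c}-3p_{2c}+3p_c-p_0\|_\infty+\|e_c\|_\infty+Cc\sup_t\|e_t\|_{C^1}.$$

The first term is a third difference, so it is at most
$$\int_{[0,c]^3}\|\partial_t^3p_{s_1+s_2+s_3}\|_\infty\,ds\le Cc^3n_6.$$

For the last term, use $\|g_t\|_{C^0}\le Cc$, $\|g_t\|_{C^2}\le Ccn_4$, $\|\log p_t\|_{C^2}\le C$ and $\|\log p_t\|_{C^3}\le Cn_3$. These give $\|\mathcal L_tg_t\|_{C^1}\le Ccn_4$, and hence $\|e_t\|_{C^1}\le Cc^2n_4$.

For the middle term, let $\dot p=\partial_tp_t|_{t=c}$. Taylor's theorem gives
$$\|g_t-(2t-3c)\dot p\|_{C^1}\le Cc^2n_5,\qquad\|(\mathcal L_t-\mathcal L_c)\dot p\|_\infty\le Cc\,(n_3^2+n_4).$$
Since $\int_c^{2c}(2t-3c)\,dt=0$, it follows that $\|e_c\|_\infty\le Cc^3n_5$.

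All three terms are therefore at most $Cc^3n_6=Cc^{\beta/2}$. ∎

### B.2. The Quadratic Obstruction

*Proof of Lemma 4.3.* Take
$$p_0=1+\delta f,\qquad f=\cos2\pi x_1+\cos4\pi x_1 .$$
Only the first coordinate moves, and we call it $x$. For $k=1,2,3$, let $F_k(\delta)$ be the $k$th Fourier coefficient of $q_0-p_0$.

*Step 1: the Taylor coefficients are small.* For small complex $\delta$ and $|\mathrm{Im}\,x|\le1$, the velocity is holomorphic in $(x,\delta)$ and bounded by $C|\delta|e^{-\lambda t}$. If $\delta_0$ is a small constant and $|\delta|\le\delta_0$, trajectories from real points stay in this strip. Hence
$$F_k(\delta)=\int_0^1e^{-2\pi ik\Phi_{0,\infty}(x)}\,dx-\delta\hat f(k)$$
is holomorphic and bounded by $C$ for $|\delta|\le\delta_0$. Decrease $\delta_0$ so that $p_0\in\mathcal P$ for real $\delta$ in this disc. For such $\delta$, we have $|F_k(\delta)|\le b$.

Let $n=\lceil\log_2(1/b)\rceil+2$. On $[-\delta_0/2,\delta_0/2]$, the Taylor polynomial of degree $n$ differs from $F_k$ by at most $C2^{-n}$, so it is bounded by $Cb$. Bernstein's inequality for polynomials $P$ of degree $n$ gives $|P^{(i)}(0)|\le Cn^i\sup_{[-1,1]}|P|$ for $i=1,2$. Therefore
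$$|F_k'(0)|+|F_k''(0)|\le Cb\log^2(1/b).\tag{B.1}$$

*Step 2: computing them.* The difference $r=q-p$ solves $\partial_tr=u\,\partial_tp+\theta\mathcal L_tr$, with $r_\infty=0$. Expand $r=\delta r^{(1)}+\delta^2r^{(2)}+\cdots$. Then
$$r_t^{(1)}=\lambda\sum_kk^2\hat f(k)W_k(t)\,e^{2\pi ikx},$$
$$r^{(2)}_0=\lambda^2\sum_{k,l}k^2l(k+l)\,\hat f(k)\hat f(l)\,I_{kl}\,e^{2\pi i(k+l)x},\qquad I_{kl}:=\int_0^\infty\theta\,W_k\,e^{-\lambda l^2t}\,dt.$$
Set $\mu_z=\int_0^\infty u\,e^{-\lambda zt}\,dt$, so that $W_k(0)=\mu_{k^2}$. Since $\hat f=\frac12$ on $\{\pm1,\pm2\}$ and vanishes elsewhere,
$$F_1'(0)=\tfrac\lambda2\mu_1,\qquad F_2'(0)=2\lambda\mu_4,$$
$$F_1''(0)=\lambda^2(I_{12}-2I_{21}),\qquad F_3''(0)=3\lambda^2(I_{12}+2I_{21}).$$
By (B.1), each of $\mu_1,\mu_4,I_{12},I_{21}$ is $O(b\log^2(1/b))$.

*Step 3: the positive term.* Put $H=-\int_0^\infty W_1W_2'\,dt$. Write $\theta=1+u$ in the definition of $I_{kl}$. Fubini's theorem and integration by parts give
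$$I_{12}=\frac{\mu_1-\mu_5}{4\lambda}+H,\qquad I_{21}=\frac{\mu_4-\mu_5}\lambda+\mu_1\mu_4-H.$$
Since $W_2'=e^{-3\lambda t}W_1'$, a further integration by parts gives
$$H=\frac{\mu_1^2}2-\frac{3\lambda}2\int_0^\infty W_1^2e^{-3\lambda t}\,dt.$$
Eliminating $\mu_5$ and $H$, we obtain the identity
$$\frac{15\lambda}2\int_0^\infty W_1^2e^{-3\lambda t}\,dt=\frac{\mu_1-\mu_4}\lambda+\frac52\mu_1^2-\mu_1\mu_4-4I_{12}+I_{21}.$$
As $|\mu_1|\le M/\lambda$, Step 2 bounds the right-hand side by $Cb\log^2(1/b)$. ∎
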